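# Expected Running Time of a Surrogate Memetic Algorithm: the Population Must Exceed the Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The memetic algorithm of Auger, Schoenauer and Teytaud couples a quadratic surrogate search with blind random search through selection. It converges almost surely with order 3/2, whatever its population size $m$. We determine how long this convergence takes to set in. In dimension $d$, with suitably calibrated step-sizes, the waiting time has a tail of exact order $n^{-m/d}$. The expected time to reach precision $\varepsilon$ is then of order $\varepsilon^{-(d-m)}$ if $m<d$, of order $\log(1/\varepsilon)$ if $m=d$, and at most of order $\log\log(1/\varepsilon)$ if $m>d$. The lower bounds need no calibration. Replacing the fixed quasi-random design by fresh random points preserves the almost sure order, but can turn a doubly logarithmic expected time into a polynomial one.

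**Categories and Subject Descriptors:** G.1.6 [Numerical Analysis]: Optimization

**General Terms:** Algorithms, Theory

## 1. INTRODUCTION

A memetic algorithm is meant to combine the reliability of random exploration with the speed of a local method. Auger, Schoenauer and Teytaud [3] gave a theorem of this kind. Each individual repeatedly fits a quadratic to the fitness on a ball and moves to the best point found, the radii following the rule $\sigma_{j+1}=L\sigma_j^{3/2}$. Random newcomers are drawn at every generation and, as in [8], selection is the only link between the two mechanisms. Almost surely, some individual converges with order 3/2 and is never removed.

That theorem does not say when this individual is born, and it gives no role to the population size. We ask: *how large must the population be for the order 3/2 to show in the expected running time?*

The answer is $d+1$. With probability of order $r$, an individual exhausts its step-sizes within distance $r$ of the optimum without reaching it. If all $m$ members of the population do so, selection rejects every newcomer for about $r^{-d}$ generations. We prove that this mechanism gives the exact order of the tail, at any smooth nondegenerate global minimum.

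Expected hitting times in continuous spaces have since been obtained for evolution strategies [1, 2]. They are of order $\log(1/\varepsilon)$, and comparison-based methods cannot converge faster than linearly [15]. In discrete spaces, the effect of the population size [12, 16] and the running time of memetic algorithms [5, 14] have been studied closely. We know of no earlier sharp expected-time analysis of a superlinear evolutionary algorithm. That independent runs lighten a heavy tail is familiar from combinatorial search [9], and populations renewed by sampling below their worst level appear in nested sampling [13].

The exact version of the local step is the ball-proximal method [10]. Richtárik and Li [11] show that with summable radii it may terminate, converge to the optimum, or stall. We need a two-sided estimate of the stalling distance as a function of the starting point, valid for inexact models. It comes from a quantity that is monotone along the linearized trajectory.

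Finally, [3] attributes its order to the use of quasi-random points. Random models are known to give almost sure convergence of trust-region methods [4]. We show that they also keep the order 3/2, and that the advantage of a fixed design appears in expectation.

Section 2 treats selection for an arbitrary local operator. Section 3 describes how the surrogate operator stalls, and Section 4 derives the global results. Three technical lemmas are proved in Section 5, and Section 6 discusses the limits of the analysis.

### Notations and definitions

**Notations.** $|x|$ is the Euclidean norm and $B(x,\sigma)$ the closed ball. The space $\mathcal Q$ of polynomials of degree at most 2 on $\mathbb R^d$ has dimension $D=(d+1)(d+2)/2$. Positive constants $c,C$ may change from line to line. They may depend on $d$, on the fitness and on the settings of the algorithm, but not on the time, the precision or the individual. We write $u\asymp v$ for $cv\le u\le Cv$, and $\mathbb E[U;E]$ for $\mathbb E[U\mathbf 1_E]$.

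**On the fitness.** The following is assumed throughout.

**Assumption A.1.** *The function $f:\mathbb R^d\to[0,\infty)$ is continuous, $f(0)=0$, and $\inf_{|x|\ge\delta}f(x)>0$ for all $\delta>0$. Near $0$, $f$ has a Lipschitz Hessian, and $H=\nabla^2f(0)$ is positive definite.*

Fix $s_0>0$ such that on $B(0,3s_0)$ the Hessian is Lipschitz and lies between $H/2$ and $2H$. On this ball, $\sqrt{f(x)}\asymp|x|\asymp|\nabla f(x)|$. We set $|x|_H=(x^THx)^{1/2}$.

## 2. FROM LOCAL NEAR MISSES TO GLOBAL WAITING TIMES

In this section an individual is a non-increasing random sequence $(Y_j)_{j\ge0}$ in $[0,\infty]$, where $Y_j$ is its *level* at age $j$. It is *successful* if its limit $Y_\infty$ is $0$, and *stalled* otherwise. Individuals are independent and identically distributed, and are numbered in order of birth. Let $m,g\ge1$ be integers.

**Algorithm 1.**

1. *The population $\mathcal P_0$ consists of $m$ individuals of age 0.*
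2. *For $n=1,2,\dots$:*
   - *(a) the members of $\mathcal P_{n-1}$ age by one, and $g$ newcomers of age 0 are born;*
   - *(b) $\mathcal P_n$ consists of the $m$ lowest of these $m+g$ individuals, residents winning ties against newcomers.*

Let $Z_n$ and $W_n$ be the lowest and highest levels in $\mathcal P_n$. Both are non-increasing. Let $T$ be the first generation at which a successful individual enters the population and stays forever. In the terminology of [3], $T$ is the start of the first non-interrupted convergent sequence.

**Lemma 1.** *Let $F(y)=\mathbb P(Y_0<y)$, and assume $F(y)\asymp y^d$ on $[0,1]$.*

*(a) Fix $K>0$, $\theta\in(0,1)$ and $y_0$ with $F(y_0)<1$. Set*
$$q(r)=\mathbb P\big(Y_\infty>r,\ \text{and } Y_j\le\min\{y_0,K(r+\theta^j)\}\text{ for all }j\big).$$
*Then $\mathbb P(T>n,\ Z_n>n^{-1/d})\ge c\,q(n^{-1/d})^m$ for all $n\ge1$.*

*(b) Assume*
$$\mathbb E[F(Y_j);\,Y_\infty=0]\le Ce^{-cj}\quad\text{for all }j,\tag{1}$$
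*and set*
$$\Psi(n)=\mathbb E\left[\frac{e^{-nF(Y_\infty)/(16m)}}{F(Y_0)};\ Y_\infty>0\right].$$
*Then, for all $n\ge1$ and $\varepsilon\in[0,1]$,*
$$\mathbb P(T>n,\ Z_n\ge\varepsilon)\le Ce^{-cn\varepsilon^d}\,\Psi(n)^m+Ce^{-cn^{1/3}}.$$

**Proof.** (a) Let $r=n^{-1/d}$ and $b_j=\min\{y_0,K(r+\theta^j)\}$. With probability $q(r)^m$, all initial individuals satisfy the event defining $q(r)$. Independently, the probability that every newcomer of every generation $j\le n$ starts at a level at least $b_j$ is
$$\prod_{j=1}^n(1-F(b_j))^g\ge\exp\Big(-C\sum_{j=1}^n(r+\theta^j)^d\Big)\ge c.$$
On these two events no newcomer is admitted up to generation $n$, which proves (a).

(b) We may assume $n$ large. An individual rejected or removed by generation $t$ has $Y_0\ge W_t$, and so does the worst member of $\mathcal P_t$. Therefore
$$\text{fewer than $m$ individuals born by generation $t$ have }Y_0<W_t.\tag{2}$$

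*Step 1: at some time the whole population is stalled.* Let $J=\lceil n^{1/3}\rceil$ and $y=n^{-2/(3d)}$. Outside an event of probability at most $Ce^{-cn^{1/3}}$, the following hold:

- no successful individual born by generation $n$ is removed at an age greater than $J$;
- at least $m$ individuals born by generation $n/4$ have $Y_0<y$;
- at most $Cn^{1/3}$ individuals born by generation $n$ have $Y_0<y$.

The last two are Chernoff bounds, since $F(y)\asymp n^{-2/3}$. For the first, a resident is removed only if a newcomer starts strictly below its current level. A given individual is thus successful and removed at age $j$ with probability at most $g\,\mathbb E[F(Y_j);Y_\infty=0]$. We conclude by (1) and a union bound.

Assume these three properties and $T>n$. By (2), $W_t<y$ for $t\ge n/4$. A successful individual present at some generation in $[n/2,n]$ is eventually removed, hence by age $J$. So it was born after generation $n/4$ and has $Y_0<y$. Such individuals are present during at most $Cn^{1/3}J<n/2$ generations in total. Hence, for some $t\in[n/2,n]$, the population $\mathcal P_t$ consists of $m$ stalled individuals $i_1<\dots<i_m$.

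*Step 2: summation over these individuals.* Assume also $Z_n\ge\varepsilon$. Applying (2) at the birth of $i_l$ and at generation $t$ shows that, for each $l$:

- fewer than $m$ individuals numbered below $i_l$ start below $Y_0^{i_l}$;
- fewer than $m$ individuals born by generation $\lceil n/2\rceil$ start below $\max\{Y_\infty^{i_l},\varepsilon\}$.

Fix $i_1,\dots,i_m$ and condition on these $m$ sequences. The other individuals are still independent and identically distributed. For a binomial variable $B$ with parameters $(M,u)$,
$$\mathbb P(B<m)\le2^m\,\mathbb E\,2^{-B}\le2^me^{-Mu/2}.$$
The two events above therefore have conditional probabilities at most
$$Ce^{-i_lF(Y_0^{i_l})/2}\qquad\text{and}\qquad Ce^{-n(F(Y_\infty^{i_l})+F(\varepsilon))/8}.$$
The intersection of all $2m$ events has probability at most the geometric mean of these bounds, namely
$$Ce^{-nF(\varepsilon)/16}\prod_{l=1}^m e^{-i_lF(Y_0^{i_l})/(4m)}\,e^{-nF(Y_\infty^{i_l})/(16m)}.$$
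Take the expectation on the event that the $m$ individuals are stalled. It factorizes by independence. Summing over the indices with $\sum_{i\ge1}e^{-iu/(4m)}\le4m/u$ gives (b). □

## 3. A LOCAL ALGORITHM AND ITS STALLING DISTANCE

Fix $p\in(1,2)$; the choice in [3] is $p=3/2$. Fix a *design* $A$, that is, a finite subset of the open unit ball on which no nonzero element of $\mathcal Q$ vanishes identically.

**Algorithm 2** (one step from $(x,\sigma,L)$).

1. *Let $h_x\in\mathcal Q$ be the least-squares fit of $f$ on $x+\sigma A$.*
2. *Let $y$ minimize $h_x$ on $B(x,\sigma)$.*
3. *Let $x'$ minimize $f$ on $\{x,y\}\cup(x+\sigma A)$.*
4. *Return $(x',L\sigma^p,L)$.*

Ties are broken by any measurable rule. The iterates are written $(X_j,\sigma_j,L)$.

Fix any $\theta\in(0,1)$. A pair $(\sigma,L)$ is **tame** if
$$L\ge L_0\quad\text{and}\quad L\sigma^{p-1}\le\theta,$$
where $L_0\ge1$ is a large constant depending only on $f,A,p,\theta$. The ratios $u_j=\sigma_{j+1}/\sigma_j=L\sigma_j^{p-1}$ satisfy $u_{j+1}=u_j^p$. For a tame pair, $X_j$ therefore has a limit $X_\infty$, and
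$$\sigma_{j+1}\le\theta\sigma_j,\qquad \sigma_j\le\theta^{p^j},\qquad |X_j-X_\infty|\le\frac{\sigma_j}{1-\theta}.\tag{3}$$
Moreover $\sigma\le L_0^{-1/(p-1)}$, so a large $L_0$ makes all tame step-sizes as small as we need. In particular we require $\sigma/(1-\theta)\le s_0/4$.

**Local result**

**Theorem 1.** *For every tame pair and every unit vector $\omega$, there is a radius $\rho\in[\sigma/2,\sigma/(1-\theta)]$ such that the trajectory started at $X_0=s\omega$ satisfies*
$$X_\infty=0\quad\text{for }0\le s\le\rho,\qquad\quad c(s-\rho)\le|X_\infty|\le C(s-\rho)\quad\text{for }\rho<s<s_0.$$
*The constants do not depend on $\sigma$, $L$ or $\omega$.*

The proof uses two lemmas. Least squares is linear in the data, so
$$h_x(z)=\sum_{a\in A}f(x+\sigma a)\,\ell_a\Big(\frac{z-x}{\sigma}\Big),\tag{4}$$
with polynomials $\ell_a\in\mathcal Q$ depending only on $A$. Let $\Lambda\ge1$ be the sum of the absolute values of all their coefficients. When $h_x$ is strongly convex, call the step *free* if the minimizer of $h_x$ over $\mathbb R^d$ lies in $B(x,\sigma)$, and *blocked* otherwise.

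**Lemma 2.** *There is $c_0>0$, independent of $A$, with the following property. If $B(x,\sigma)\subset B(0,2s_0)$, $\sigma\le1$ and $\Lambda\sigma^{2-p}\le c_0$, then $h_x$ is strongly convex, and:*

1. *If $|x|\le\sigma/2$, the step is free.*
2. *If the step is free, then $|x'|\le\sigma^p/2$, and this inequality persists for starting points near $x$.*
3. *If the step is blocked and $\sigma$ is below a threshold depending on $f$ and $A$, then near $x$ the step remains blocked, $x'=y$, and $y$ is a $C^1$ function of the starting point.*

**Lemma 3.** *Suppose that the pair is tame, that $0<s<s_0$, and that all steps from $X_0=s\omega$ are blocked. Then $c\le\frac{d}{ds}|X_j|_H\le C$ for every $j$.*

Both lemmas are proved in Section 5.

**Proof of Theorem 1.** If step $j$ is free, Lemma 2 gives $|X_{j+1}|\le\sigma_{j+1}/2$, so step $j+1$ is free. By induction, $X_\infty=0$.

We claim that $\chi(s)=|X_\infty|_H$ is continuous on $[0,s_0)$. If all steps from $s\omega$ are blocked, every $X_j$ is continuous at $s$, and $X_j\to X_\infty$ uniformly by (3). Otherwise, let $j$ be the first free step. Then $X_j$ is continuous at $s$. By Lemma 2, step $j+1$ is free for all nearby starting points, so $\chi$ vanishes near $s$.

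The set $\{\chi>0\}$ is therefore open, and on it all steps are blocked. It misses $[0,\sigma/2]$, and by (3) it contains every $s>\sigma/(1-\theta)$. Let $(\rho,b)$ be one of its components. Integrating Lemma 3 and letting $j\to\infty$ gives
$$c(s'-s)\le\chi(s')-\chi(s)\le C(s'-s)\qquad(\rho<s<s'<b).$$
If $b<s_0$, continuity would give $\chi(b)>0$, a contradiction. So $(\rho,s_0)$ is the only component. Since $\chi(\rho)=0$, the theorem follows. □

## 4. THE GLOBAL ALGORITHM AND ITS RUNNING TIME

**Algorithm 3.** *Run Algorithm 1, each individual being a random triplet $(x,\sigma,L)$ that ages by Algorithm 2. Its level is $Y_j=\sqrt{f(X_j)}$.*

As in [3], some triplets are discarded at birth. We give them the constant level $+\infty$.

**Assumption A.2.** *The point $x$ is independent of $(\sigma,L)$ and has a continuous positive density. Discarding depends only on $(\sigma,L)$. Tame pairs have positive probability and are never discarded.*

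The rules of [3] for drawing and discarding $(\sigma,L)$ satisfy this for every $L_0$. There, $\sigma$ has full support, $L$ is independent of it and unbounded, and a pair is discarded when $L\sqrt\sigma\ge1$. For the upper bounds we add a calibration.

**Assumption A.3.** *Pairs that are not tame are discarded, and $\mathbb E[1/\sigma]<\infty$.*

Let $f_n=Z_n^2$ be the best fitness at generation $n$, and let $\tau_\varepsilon=\min\{n:f_n\le\varepsilon^2\}$. A generation costs a bounded number of evaluations.

**Global result**

**Theorem 2.** *Under A.1–A.3, as $n\to\infty$ and $\varepsilon\to0$,*
$$\mathbb P(T>n)\asymp n^{-m/d},\qquad \mathbb E\min\{1,f_n\}\asymp n^{-(m+2)/d},$$
*and*
$$\begin{aligned}
\mathbb E\,\tau_\varepsilon&\asymp\varepsilon^{-(d-m)}&&\text{if }m<d,\\
\mathbb E\,\tau_\varepsilon&\asymp\log(1/\varepsilon)&&\text{if }m=d,\\
\mathbb E\,\tau_\varepsilon&\le\log_p\log(1/\varepsilon)+C&&\text{if }m>d.
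\end{aligned}$$
*In particular, $\mathbb E\,T<\infty$ if and only if $m>d$. All the lower bounds hold without A.3.*

**Proof.** Assumptions A.1 and A.2 give $F(y)\asymp y^d$ on $[0,1]$.

*Lower bounds.* Let $y_0=\max_{B(0,s_0/2)}\sqrt f$. By strict convexity, $f>y_0^2$ on some open set, so $F(y_0)<1$.

Take a tame pair and $x=s\omega$ with $\rho+Mr<s<\rho+2Mr$, where $M$ is a large constant and $r$ is small. Theorem 1 and (3) give $Y_\infty>r$ and $Y_j\le\min\{y_0,K(r+\theta^j)\}$ for a constant $K$. Since $\rho\ge\sigma/2$, integration in polar coordinates gives
$$q(r)\ge c\,r\,\mathbb E[\sigma^{d-1};\text{ tame}]\ge c'r.$$
By Lemma 1(a), for large $n$,
$$\mathbb P(T>n,\ Z_n>n^{-1/d})\ge cn^{-m/d}.\tag{5}$$
This proves the first two lower bounds. For $n\le\varepsilon^{-d}$, the event in (5) implies $\tau_\varepsilon>n$. Summing over these $n$ gives the lower bounds on $\mathbb E\,\tau_\varepsilon$.

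*Upper bounds.* Under A.3, a successful individual is tame and has $X_\infty=0$. By (3), it satisfies
$$Y_j\le C\theta^{p^j},\tag{6}$$
which implies (1).

Let $\nu(r)=\mathbb E[1/F(Y_0);\,0<Y_\infty\le r]$, and let $r_0$ be a small constant. If $0<Y_\infty\le r\le r_0$, then $|X_\infty|\le Cr$, so $|x|<s_0$ by (3). Theorem 1 then gives $\rho<|x|\le\rho+Cr$. Since $F(Y_0)\ge c|x|^d$,
$$\nu(r)\le C\,\mathbb E\Big[\int_{|\omega|=1}\int_\rho^{\rho+Cr}\frac{ds}{s}\,d\omega;\text{ tame}\Big]\le Cr\,\mathbb E[1/\sigma].\tag{7}$$
Integrating by parts,
$$\Psi(n)\le\int_0^{r_0}e^{-cnr^d}\,d\nu(r)+\frac{e^{-cn}}{F(r_0)}\le Cn^{-1/d}.$$
Lemma 1(b) now yields
$$\mathbb P(T>n,\ Z_n\ge\varepsilon)\le Cn^{-m/d}e^{-cn\varepsilon^d}+Ce^{-cn^{1/3}}.\tag{8}$$
The case $\varepsilon=0$ is the tail bound.

Let $n'=\lfloor n/2\rfloor$. By (6), if $Z_n>\varepsilon\ge C\theta^{p^{n'}}$, then $T>n'$ and $Z_{n'}\ge\varepsilon$. Inserting (8) into
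$$\mathbb E\min\{1,f_n\}=\int_0^12\varepsilon\,\mathbb P(Z_n>\varepsilon)\,d\varepsilon$$
gives the bound $Cn^{-(m+2)/d}$.

Finally, by (6), every successful individual has level at most $\varepsilon$ at a deterministic age $j_\varepsilon\le\log_p\log(1/\varepsilon)+C$. Thus $\tau_\varepsilon>n+j_\varepsilon$ implies the event in (8), and
$$\mathbb E\,\tau_\varepsilon\le j_\varepsilon+C+C\sum_{n\ge1}n^{-m/d}e^{-cn\varepsilon^d}.$$
The sum is of order $\varepsilon^{m-d}$, $\log(1/\varepsilon)$ or $1$ in the three cases. □

**Remark.** On quadratics, the exact tail also holds with the original discarding rule. Let $f(x)=\frac12x^THx$, let $x$ and $\log\sigma$ be Gaussian, let $L$ be independent and unbounded, and discard only when $L\sigma^{p-1}\ge1$.

All error terms in Sections 5.1 and 5.2 then vanish. So Theorem 1 holds for every retained pair, with $s_0=\infty$ and $\sigma/2\le\rho<\infty$. Estimate (7) follows, because the density of $x$ times $|x|^d/F(Y_0)$ is bounded. Outside an event of probability $Ce^{-cj}$, a retained pair has $L\sigma^{p-1}\le\exp(-p^{-j/2})$ and $\sigma\le e^{j/4}$, whence $\sum_{i\ge j}\sigma_i\le Ce^{-j/4}$. This gives (1), and again $\mathbb P(T>n)\asymp n^{-m/d}$.

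**Random designs**

Now take $p=3/2$. At every step of every individual, replace $A$ by $N\ge D$ fresh independent uniform points of the unit ball. Put $k=N-D+1$.

**Theorem 3.** *Assume A.1 and A.2, with random designs.*

*(a) Under A.3, $T<\infty$ almost surely. By (6), the convergence still has order 3/2.*

*(b) Suppose that $d\ge2$, that $f$ is $C^3$ near $0$ with $\nabla^3f(0)\ne0$, and that $\sigma$ is independent of $L$ with a continuous positive density on $(0,\infty)$. Then, with or without A.3, for large $n$ and small $\varepsilon$,*
$$\mathbb P(T>n)\ge\frac{n^{-mk/(3d)}}{(\log n)^{C}},\qquad \mathbb E\,\tau_\varepsilon\ge\frac{\varepsilon^{-(d-mk/3)}}{(\log(1/\varepsilon))^{C}}.$$

For example, take $N=D$ and $d<m<3d$, and assume A.3. Every fixed design then gives expected time $O(\log\log(1/\varepsilon))$, while random designs need a power of $1/\varepsilon$.

Part (b) rests on the next lemma, proved in Section 5.

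**Lemma 4.** *Let $f$ and $d$ be as in Theorem 3(b). There is $t_0$ such that, for all small $\sigma$, all $|x|\le\sigma^{5/4}$ and all $t\in[t_0,\sigma^{-3/4}]$, the following event has probability at least $ct^{-k}$: all points of $x+\sigma A$ have norm at least $c\sigma$, and $|y|\asymp t\sigma^2$.*

**Proof of Theorem 3.** (a) Inequalities (3), (6) and (1) do not involve the design. By Lemma 1(b) and dominated convergence, it suffices to show that $\mathbb E[1/F(Y_0);Y_\infty>0]<\infty$.

Let $V$ be the $N\times D$ matrix of monomials evaluated on $A$. Cramer's rule gives $\Lambda\le C/\det(V^TV)$. A nonconstant polynomial $G$ of a uniform point in a convex body satisfies $\mathbb P(|G|\le u)\le C_Gu^{1/\deg G}$ [6]. Hence $\mathbb P(\Lambda>t)\le Ct^{-\beta}$ for some $\beta\in(0,1]$.

Fix a small $x\neq0$. Since the fitness never increases, $|X_i|\le C_1|x|$ for all $i$. By Markov's inequality, $\mathbb P(\sigma<2C_1|x|)\le C|x|$. For any other tame pair, let $j$ be the last index with $\sigma_j\ge2C_1|x|$. Then $|X_j|\le\sigma_j/2$ and $\sigma_j^{3/2}\le2C_1|x|$.

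By parts 1 and 2 of Lemma 2, the individual is successful unless $\Lambda>c_0\sigma_i^{-1/2}$ at some step $i\ge j$. This has probability at most $C\sum_{i\ge j}\sigma_i^{\beta/2}\le C|x|^{\beta/3}$. Since $F(Y_0)\ge c|x|^d$ and $|x|^{\beta/3-d}$ is integrable near $0$, the expectation is finite.

(b) We bound $q(r)$ from below. Restrict $L$ to a compact subinterval of $[L_0,\infty)$ of positive probability, and fix a small constant $u>0$. We have $\sigma_j=L^{-2}(L^2\sigma_0)^{p^j}$.

For small $r$, choose $J\ge2$ with $(L^2r)^{p^{-J}}\in[u^2,u]$. Then $p^J\asymp\log(1/r)$. The condition $\sigma_J\in[r/2,r]$ places $\sigma_0$ in an interval of length $\asymp p^{-J}$ inside a fixed compact subset of $(0,\infty)$. It therefore has probability at least $c/\log(1/r)$, and it makes the pair tame. Require also $\sigma_0^2\le|X_0|\le\sigma_0^{5/4}$, which has conditional probability at least $c$.

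Next, require the event of Lemma 4 with $t=t_0$ at steps $0,\dots,J-2$, and with $t=M\sigma_{J-1}^{-1/2}$ at step $J-1$, where $M$ is a large constant. The lemma applies at each of these steps because, for $u$ small and $i\le J-2$,
$$|X_{i+1}|\le Ct_0\sigma_i^2\le\sigma_i^{15/8}\le\sigma_{i+1}^{5/4}.$$

Now $\sigma_{J-1}\asymp r^{2/3}$ and $\sigma_{J-2}\asymp r^{4/9}$. The point $y$ of step $J-1$ has norm $\asymp Mr$, with constants independent of $M$. All other points evaluated so far have norm at least $cr^{8/9}$. So $X_J=y$ for small $r$.

By (3), the remaining steps move the point by at most $r/(1-\theta)$. For $M$ large, the event defining $q(r)$ therefore holds, with $y_0$ as in Theorem 2 and a suitable constant $K$. Hence
$$q(r)\ge\frac{c^{J}\,\sigma_{J-1}^{k/2}}{\log(1/r)}\ge\frac{r^{k/3}}{(\log(1/r))^{C}}.$$
Lemma 1(a) gives the tail bound. The second bound follows from $\mathbb E\,\tau_\varepsilon\ge n\,\mathbb P(Z_n>n^{-1/d})$ with $n=\lfloor\varepsilon^{-d}\rfloor$. □

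## 5. DETAILED PROOFS OF THE LOCAL ESTIMATES

### 5.1 Proof of Lemma 2

Formula (4) reproduces quadratics. Subtract from $f$ its second-order Taylor polynomial at $x$, and keep this polynomial frozen when differentiating (4) with respect to $x$. On $B(x,\sigma)$, the derivatives of order $i\le2$ of the remainder are $O(\sigma^{3-i})$. Hence, for $z\in B(x,\sigma)$,
$$\|\nabla^i(h_x-f)(z)\|\le C\Lambda\sigma^{3-i}\quad(i=0,1,2),\qquad\|\partial_x\nabla h_x(z)\|\le C\Lambda\sigma,\tag{9}$$
with $C$ independent of $A$. The first three bounds are standard [7]. For $c_0$ small they give $\nabla^2h_x\succeq H/4$. In particular, $y$ is unique and depends continuously on $x$.

*Part 1.* The ball contains $0$, so $|\nabla h_x(0)|\le C\Lambda\sigma^2$. The unconstrained minimizer thus has norm at most $C\Lambda\sigma^2\le\sigma/2$, and lies in the ball.

*Part 2.* Here $\nabla h_x(y)=0$, so $|y|\le C|\nabla f(y)|\le C\Lambda\sigma^2$. By continuity this bound persists near $x$, with twice the constant. Since $f(x')\le f(y)$, we get $|x'|\le C\Lambda\sigma^2\le\sigma^p/2$.

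*Part 3.* Being blocked is an open condition, and it implies $|y-x|=\sigma$. As $A$ lies in the open unit ball, every $z\in\{x\}\cup(x+\sigma A)$ has $|z-y|\ge c\sigma$. Strong convexity and (9) give
$$f(z)-f(y)\ge c\sigma^2-C\Lambda\sigma^3>0$$
for small $\sigma$. Hence $x'=y$. This point is characterized by the optimality condition
$$x=y+\sigma\,\frac{\nabla h_x(y)}{|\nabla h_x(y)|}.\tag{10}$$
Set
$$G=\nabla h_x(y),\qquad t=\sigma/|G|,\qquad u=G/|G|,\qquad\Pi=I-uu^T.$$
The derivative of the right side of (10) with respect to $y$ is $I+t\Pi\nabla^2h_x$. Its eigenvalues are at least 1, so the implicit function theorem applies. □

### 5.2 Proof of Lemma 3

The constants in this proof do not depend on $L_0$. Put $v_j=dX_j/ds$ and $\delta_j=\sigma_j^{2-p}$. By (3), $\Delta=\sum_j\delta_j$ is as small as we wish when $L_0$ is large.

Consider one step. Write $x=X_j$, $y=X_{j+1}$, $\sigma=\sigma_j$, $\delta=\delta_j$, and let $G,t,u,\Pi$ be as above. The next step is blocked, so $|y|>\sigma_{j+1}/2\ge\sigma^p/2$ by Lemma 2. Thus $\sigma^2\le2\delta|y|$. With $t_1=\min\{1,t\}$, estimate (9) gives
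$$|G|\asymp|y|,\qquad|G-Hy|\le C(|y|+\delta)|y|,\qquad t_1|y|\le C\sigma\le C\delta.\tag{11}$$

**Step 1: linearization.** Let $R(u)=(I+t\Pi H)^{-1}$. The matrix $\Pi H$ is self-adjoint and positive semidefinite for the scalar product defined by $H$. So $R(u)$ does not increase $|\cdot|_H$. This and the identity $tR(u)\Pi=(I-R(u))H^{-1}$ give $\|tR(u)\Pi\|\le Ct_1$.

Differentiating (10) with respect to $s$ gives
$$v_{j+1}=R(u)v_j-tR(u)\Pi\Big[(\nabla^2h_x-H)v_{j+1}+\partial_x\nabla h_x(y)\,v_j\Big].$$
By (9), $\|\nabla^2h_x-H\|\le C(|y|+\sigma)$. By (9) and (11), the second term therefore has norm at most $C\delta(|v_j|+|v_{j+1}|)$. Hence $v_{j+1}=R(u)v_j+O(\delta|v_j|)$.

**Step 2: comparison with an exact quadratic.** Let
$$S=(I+tH)^{-1},\qquad\bar y=Sx,\qquad\bar u=H\bar y/|H\bar y|,\qquad R_j=R(\bar u).$$
Since $x=y+tG$, we have $\bar y-y=tS(G-Hy)$, with $\|tS\|\le Ct_1$. By (11),
$$|\bar y-y|\le C\delta|y|,\qquad|\bar u-u|\le C(|y|+\delta).\tag{12}$$
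For every unit vector $u$, the Sherman–Morrison formula reads
$$R(u)=S+\frac{Suu^T}{u^TSu}\,(I-S).\tag{13}$$
The condition number of $S$ is at most that of $H$. So the fraction is a Lipschitz function on the unit sphere, uniformly in $t$. As $\|I-S\|\le Ct_1$, (11) and (12) give $\|R(u)-R_j\|\le C\delta$. Therefore
$$v_{j+1}=R_jv_j+O(\delta_j|v_j|).\tag{14}$$

**Step 3: an invariant cone and a monotone quantity.** Let $\Phi$ be the convex cone of positive functions $\varphi$ on $(0,\infty)$ such that both $\varphi(\lambda)$ and $\lambda/\varphi(\lambda)$ are non-decreasing. For $x\ne0$, set
$$\mathcal K(x)=\{\varphi(H)x:\varphi\in\Phi\},\qquad\mathcal I(x,w)=\frac{x^THw}{(x^TH^3x)^{1/2}}.$$
We claim that
$$w\in\mathcal K(x)\quad\Longrightarrow\quad R_jw\in\mathcal K(\bar y)\ \text{ and }\ \mathcal I(\bar y,R_jw)\ge\mathcal I(x,w).\tag{15}$$

Write $w=\varphi(H)x$ and $\psi(\lambda)=1/(1+t\lambda)$, so that $S=\psi(H)$. By (13),
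$$R_jw=\varphi(H)\bar y+\beta\,H\psi(H)\bar y,$$
where $\beta$ is a positive multiple of $x^TSH(I-S)\varphi(H)x\ge0$. Since $\lambda\psi(\lambda)\in\Phi$, the first assertion follows.

For the second, let $x_i$ be the coordinates of $x$ in an orthonormal eigenbasis of $H$, with eigenvalues $\lambda_i$. For a positive weight function $\pi$, define
$$M(\pi)=\frac{\sum_i\psi(\lambda_i)\pi(\lambda_i)x_i^2}{\sum_i\pi(\lambda_i)x_i^2}.$$
As $\psi$ is decreasing, Chebyshev's sum inequality gives $M(\pi')\le M(\pi)$ whenever $\pi'/\pi$ is non-decreasing. Formula (13) shows that $\bar u^TR_j=\bar u^T$, so $\bar y^THR_jw=\bar y^THw$. Consequently
$$\frac{\mathcal I(\bar y,R_jw)}{\mathcal I(x,w)}=\frac{M(\lambda\varphi)}{\sqrt{M(\lambda^3)\,M(\lambda^3\psi)}}.$$
The quotients of $\lambda^3$ and $\lambda^3\psi$ by $\lambda\varphi$ are $\lambda\cdot(\lambda/\varphi)$ and $(\lambda\psi)\cdot(\lambda/\varphi)$. Both are non-decreasing. The displayed ratio is thus at least 1, which proves (15).

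**Step 4: summing the errors.** We construct vectors $w_j\in\mathcal K(X_j)$, starting from $w_0=v_0=\omega$. By (15), $R_jw_j=\varphi(H)\bar y$ for some $\varphi\in\Phi$. Set $w_{j+1}=\varphi(H)y$. The condition number of $\varphi(H)$ is at most that of $H$, so (12) gives
$$w_{j+1}=R_jw_j+O(\delta_j|w_j|).\tag{16}$$
No $R_j$ increases $|\cdot|_H$. Hence (14) and (16) imply, for all $j$,
$$|v_j|\le C,\qquad|w_j|\le C,\qquad|v_j-w_j|\le C\Delta.$$

The function $\mathcal I(x,w)$ is linear in $w$ and depends smoothly on $x/|x|$. By (12), (15) and (16),
$$\mathcal I(X_{j+1},w_{j+1})\ge\mathcal I(X_j,w_j)-C\delta_j.$$
It follows that $C\ge\mathcal I(X_j,v_j)\ge\mathcal I(\omega,\omega)-C\Delta\ge c$ when $L_0$ is large. Finally,
$$\frac d{ds}|X_j|_H=\frac{X_j^THv_j}{|X_j|_H}\asymp\mathcal I(X_j,v_j).\qquad\square$$

### 5.3 Proof of Lemma 4

Let $\Gamma(a)=\frac16\nabla^3f(0)[a,a,a]$. Choose an ellipsoid $\{q_0=0\}$, with $q_0\in\mathcal Q$, inside the open unit ball. We require that it neither passes through $0$ nor is centred at $0$, and that the homogeneous quadratic part of $q_0$ does not divide $\Gamma$. This is possible for $d\ge2$, because $\Gamma$ has at most one definite quadratic factor up to scaling.

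A polynomial vanishing on the ellipsoid is a multiple of $q_0$. So the only elements of $\mathcal Q\oplus\mathbb R\Gamma$ vanishing on it are those of $\mathbb Rq_0$. Since $N\ge D$, some configuration $A_0$ of $N$ points of the ellipsoid has the same property.

Let $\mathcal Q'$ be a complement of $\mathbb Rq_0$ in $\mathcal Q$. For $A$ near $A_0$, restriction to $A$ is injective on $\mathcal Q'$, with uniformly bounded inverse. Let $\Pi_A$ be the orthogonal projection of $\mathbb R^N$ onto $(\mathcal Q'|_A)^\perp$. This space has dimension $k$, and we identify it with $\mathbb R^k$ by a smooth orthonormal frame. Set
$$z(A)=\Pi_A(q_0|_A),\qquad\gamma=\Pi_{A_0}(\Gamma|_{A_0})\ne0.$$
Then $z(A_0)=0$. Moreover $z$ is a submersion at $A_0$, because $\nabla q_0\neq0$ on the ellipsoid and the $N$ points move independently. Hence, for any fixed small neighbourhood $\mathcal N$ of $A_0$ and all large $t$, the event
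$$A\in\mathcal N,\qquad|z(A)-\gamma/t|\le|\gamma|/(4t)\tag{17}$$
has probability at least $ct^{-k}$. We work on this event. The points of $A$ stay away from $0$ and $|x|\le\sigma^{5/4}$, so $|x+\sigma a|\ge c\sigma$ for all $a\in A$.

Let $Q_x$ be the second-order Taylor polynomial of $f$ at $x$. Then
$$f(x+\sigma a)=Q_x(x+\sigma a)+\sigma^3b(a),$$
where $b\to\Gamma$ uniformly on the unit ball as $\sigma\to0$. The least-squares fit of $b$ on $A$ is $\hat b=\beta q_0+q'$, where
$$\beta=\frac{\langle\Pi_A(b|_A),z(A)\rangle}{|z(A)|^2}$$
and $q'$ is the fit of $b-\beta q_0$ within $\mathcal Q'$. By (17), $\beta\asymp t$. Also $\|q'\|\le C(1+t\max_A|q_0|)$.

Recall that $\nabla q_0(0)\ne0$. Choosing first $\mathcal N$ small and then $t_0$ large, we obtain $|\nabla\hat b(0)|\asymp t$ and $\|\hat b\|\le Ct$. Since $t\sigma\le\sigma^{1/4}$ and $|x|/\sigma\le\sigma^{1/4}$,
$$\nabla^2h_x=H+O(\sigma^{1/4}),\qquad|\nabla h_x(0)|=\big|O(|x|^2)+\sigma^2\nabla\hat b(-x/\sigma)\big|\asymp t\sigma^2.$$
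The unconstrained minimizer of $h_x$ therefore has norm $\asymp t\sigma^2=O(\sigma^{5/4})$. For small $\sigma$ it lies in $B(x,\sigma)$, so it equals $y$. □

## 6. DISCUSSION AND CONCLUSIONS

The almost sure order of this algorithm is insensitive to two choices that govern its expected cost: the population size and the way the design is drawn. Blind search needs about $\varepsilon^{-d}$ evaluations. Each member of the population removes one power of $1/\varepsilon$, and the doubly logarithmic regime starts at $m=d+1$, for every $p\in(1,2)$. The truncated mean fitness decreases only polynomially, for every $m$.

The heavy tail arises because the step-sizes are fixed at birth, so an individual can stop arbitrarily close to the optimum and then keep newcomers out. If an operator satisfies (1) and never stalls below some positive level, Lemma 1 gives $\mathbb P(T>n)\le Ce^{-cn^{1/3}}$ even for $m=1$.

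The analysis has three limits. The constants depend on the dimension and have not been tracked. For non-quadratic $f$, the upper bounds are proved only under the calibration A.3. For random designs, we have only a lower bound on the tail. It is natural to conjecture that the true exponent there is $\frac md\min\{1,k/3\}$, so that two extra random points would match a fixed design. We have not proved this.
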